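# Beyond the Square-Root Rate for Mirror Descent on Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** FRBary, introduced by Xu, Zhu and Chen, computes unregularized Wasserstein barycenters by mirror descent in the Fisher–Rao geometry. Its known guarantees concern the best of $T$ iterates and have order $T^{-1/2}$, up to a logarithm. We show that the same iteration, with different step sizes, converges polynomially faster, and at its last iterate. For point clouds the objective error is $\Theta(T^{-6/7}\log^2T)$ in every dimension, with no uniqueness or nondegeneracy assumption. For densities bounded above and below on convex supports, the objective decreases monotonically at rate $O(1/T)$. For any mixed collection of these two types, the error is $O(T^{-1/2-1/(12d+22)}\log^2T)$. The main new tool bounds the mass that an oscillating Laguerre cell boundary can create.

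## 1 Introduction

A Wasserstein barycenter is a Fréchet mean of probability measures in the quadratic transport metric [1]. Xu, Zhu and Chen [18] compute it with a multiplicative update, FRBary, which accepts both point clouds and densities. They prove two guarantees. If some input is absolutely continuous and the barycenter $\lambda^\star$ has finite KL divergence from the initialization, their Theorem 4.1 bounds the best objective error by

$$\frac{\mathrm{KL}(\lambda^\star\|\lambda^0)+2R^4\sum_k\eta_k^2}{\sum_k\eta_k},$$

where $\eta_k$ are the step sizes and $R$ is the radius of the domain. For point clouds in the interior of the domain, their Theorem 4.2 gives $O(\log T/\sqrt T)$. To our knowledge, these are the best rates known for the method.

The term $\sum_k\eta_k^2$ prevents this analysis from going below $T^{-1/2}$. For point clouds, the usual ways around it do not apply. The objective is nonsmooth, its minimizer may not be unique, and every minimizer is singular with respect to every iterate.

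### 1.1 Our Contribution

We keep the update of [18] and improve the exponent in all three input regimes.

- For **continuous inputs** with densities bounded above and below on convex supports, the term $\sum_k\eta_k^2$ can be deleted once the steps are below an explicit constant. This gives rate $O(1/T)$ (Theorem 4.1).
- For **discrete inputs**, under the same hypothesis on the inputs as in [18], the uniform initialization and exponentially decaying steps give error $\Theta(T^{-6/7}\log^2T)$. From the same initialization, the step sizes of [18] give error $\Omega(T^{-1/2})$ on every such instance (Theorem 4.2).
- For **heterogeneous inputs**, with any number of measures of each type, the error is $O(T^{-1/2-1/(12d+22)}\log^2T)$ (Theorem 4.3).

There are limitations. Unlike the constants in [18], those in Theorems 4.2 and 4.3 depend on the conditioning of the instance. We do not claim that these two exponents are optimal over all schedules. For completely arbitrary inputs we improve only the logarithm and pass to the last iterate (Proposition 4.4). As in [18], the transport subproblems are solved exactly.

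**Notations.** The set $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior, and $R=\max_\Omega|x|$. We use $\|\cdot\|_1$ for vectors and for the total variation norm. Positive constants $c,C$ may depend on $\Omega$, the inputs, their weights and the initialization, but never on $T$ or an iteration index. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Preliminaries

**Wasserstein barycenter.** For $\mu_1,\dots,\mu_n\in\mathcal P(\Omega)$ and positive weights summing to one, let

$$\mathcal E(\lambda)=\tfrac12\sum_iw_iW_2^2(\lambda,\mu_i),\qquad \mathcal E^\star=\min_{\mathcal P(\Omega)}\mathcal E=\mathcal E(\lambda^\star).$$

If some input has a bounded density, then $\lambda^\star$ is unique and has a bounded density [1, Proposition 3.5 and Theorem 5.1].

**Kantorovich potentials.** A *pair* for $\mu$ consists of a continuous function $\psi$ on $\operatorname{supp}\mu$ with $\int\psi\,d\mu=0$, together with

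$$\phi(x)=\min_{y\in\operatorname{supp}\mu}\{\tfrac12|x-y|^2-\psi(y)\}.$$

The oscillation of $\phi$ on $\Omega$ is at most $2R^2$. The *slack* of the pair is $\sigma(x,y)=\frac12|x-y|^2-\phi(x)-\psi(y)\ge0$. Every coupling $\pi$ of $\lambda$ and $\mu$ satisfies

$$\tfrac12\int|x-y|^2d\pi=\int\phi\,d\lambda+\int\sigma\,d\pi.\tag{1}$$

The pair is *optimal for $\lambda$* if $\int\phi\,d\lambda=\frac12W_2^2(\lambda,\mu)$. Optimal pairs exist by Kantorovich duality. Their slack vanishes on the support of every optimal coupling, so each $y\in\operatorname{supp}\mu$ has zero slack with some $x\in\Omega$. Hence, for an optimal pair, $\psi$ is $2R$-Lipschitz and $\sigma\le4R^2$.

**Continuous inputs.** Call $\mu$ *regular* if its support $Q$ is convex with nonempty interior, and it has a density bounded above and below on $Q$ by positive constants. Let $\kappa(\mu)\ge1$ be the ratio of these constants. We use a theorem of Letrouit and Mérigot [15, Theorem 2.1], which refines one of Delalande and Mérigot [9]. For $f_0,f_1\in C(\Omega)$ and $f^*(y)=\max_{x\in\Omega}\{\langle x,y\rangle-f(x)\}$,

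$$\operatorname{Var}_\mu(f_1^*-f_0^*)\le e\,\kappa(\mu)R\operatorname{diam}(Q)\int(f_1-f_0)\,d\big((\nabla f_0^*)_\#\mu-(\nabla f_1^*)_\#\mu\big).\tag{2}$$

**Discrete inputs.** Call $\mu_i$ *discrete* if it has finite support, with distinct atoms $x_{i,1},x_{i,2},\dots$. Let $D$ index the discrete inputs. Let $J$ be the set of tuples $j=(j_i)_{i\in D}$ that select one atom from each. A *plan* is a probability vector $u\in\mathbb R^J$ whose marginals are the discrete inputs. We write the marginal equations as $Mu=\boldsymbol\mu$.

## 3 Mirror Descent for Wasserstein Barycenter

**Algorithm 1 (FRBary [18]).** Choose $\lambda^0$ with a density $\rho^0$ bounded above and below on $\Omega$ by positive constants, and steps $\eta_k>0$. For $k=0,\dots,T-1$:

1. For each input, compute a pair $(\phi_i^k,\psi_i^k)$ optimal for $\lambda^k$.
2. Let $\lambda^{k+1}$ have density $\rho^{k+1}\propto\rho^k\exp(-\eta_k\sum_iw_i\phi_i^k)$.

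Since $\rho^k>0$ on $\Omega$, the potentials are unique up to constants, and these do not affect the update. Define

$$h_k=\sum_iw_i\phi_i^k-\mathcal E^\star,\quad \Delta_k=\mathcal E(\lambda^k)-\mathcal E^\star,\quad S_k=\sum_{s<k}\eta_s,\quad Z_k=\int e^{-\sum_{s<k}\eta_sh_s}d\lambda^0.$$

Then $\int h_k\,d\lambda\le\mathcal E(\lambda)-\mathcal E^\star$, with equality at $\lambda^k$. If $\mathrm{KL}(\lambda\|\lambda^0)<\infty$, the update and Hoeffding's lemma give

$$\mathrm{KL}(\lambda\|\lambda^{k+1})-\mathrm{KL}(\lambda\|\lambda^k)=\eta_k\int h_k\,d\lambda+\log\frac{Z_{k+1}}{Z_k},\tag{3}$$

$$\log(Z_{k+1}/Z_k)\le-\eta_k\Delta_k+\tfrac12R^4\eta_k^2.\tag{4}$$

Together they yield the standard estimate

$$\mathrm{KL}(\lambda\|\lambda^{k+1})-\mathrm{KL}(\lambda\|\lambda^k)\le\eta_k\big(\mathcal E(\lambda)-\mathcal E(\lambda^k)\big)+\tfrac12R^4\eta_k^2.\tag{5}$$

When discrete inputs are present, we use the following schedule, which needs no instance-dependent tuning:

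$$\eta_k=\frac{T^{-p-k/T}}{\log T},\qquad 0<p<\tfrac12.\tag{6}$$

**Relation to mirror descent.** The fixed-support update goes back to Cuturi and Doucet [6]. Faster rates over measures are known for smooth objectives [5], relatively smooth objectives [3], and implicit steps [19]. Theorem 4.1 follows the relative smoothness argument of [4, 16], with (2) supplying the smoothness. Geometric step decay is classical for sharp finite-dimensional problems [11], but the linear convergence obtained there is impossible here for bounded steps, by Theorem 4.2. Our last-iterate estimates adapt the suffix comparisons of [17, 13, 8, 20]. The auxiliary sequence behind Theorem 4.3 is in the spirit of the shadow iteration of Davis, Drusvyatskiy and Jiang [7].

**Comparison with other barycenter algorithms.** Sobolev gradient ascent [14] is a dual method with a guarantee of subgradient type. Saddle-point methods reach $\widetilde O(1/T)$ on a fixed finite support [10]. Discrete barycenters can also be computed exactly in polynomial time in fixed dimension [2]. Our results concern the iteration count of FRBary, and do not improve those arithmetic complexity bounds.

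## 4 Convergence Analysis

For regular inputs, the error in linearizing $\mathcal E$ is controlled by the KL divergence between consecutive iterates. This permits steps of constant size.

**Theorem 4.1.** *Suppose all inputs are regular, and let $\kappa=\sum_iw_i\kappa(\mu_i)$. If $\eta_k\le(80R^2\kappa)^{-1}$ for all $k$, then $\mathcal E(\lambda^k)$ is nonincreasing and*

$$\mathcal E(\lambda^T)-\mathcal E^\star\le\frac{\mathrm{KL}(\lambda^\star\|\lambda^0)}{\sum_{k<T}\eta_k}<\infty.$$

*For a fixed constant step, the error is in fact $o(1/T)$.*

For a constant step, compactness and uniqueness then show that the whole sequence converges to $\lambda^\star$ in $W_2$. Our main result treats point clouds, for which the objective is nonsmooth.

**Theorem 4.2.** *Suppose all inputs are discrete with atoms in the interior of $\Omega$, and let $\lambda^0$ be uniform. With schedule (6) and $p=1/7$, for all sufficiently large $T$,*

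$$c\,\frac{\log^2T}{T^{6/7}}\le\mathcal E(\lambda^T)-\mathcal E^\star\le C\,\frac{\log^2T}{T^{6/7}}.$$

*Moreover, for every choice of step sizes and every $k$, one has $\Delta_k\ge c/(1+S_k)$.*

Both schedules in [18, Theorem 4.2] have $S_T\asymp\sqrt T$. Their best iterate therefore has error $\Omega(T^{-1/2})$, so a change of schedule is necessary.

The exponent arises as follows. Near a barycenter atom, the iterate is a Gaussian of variance $1/S_k$ multiplied by a convex function. This function grows only beyond the faces of the atom's Laguerre cell. Suppose the mass beyond a face is always at most $\delta$. Then the face cannot stay in one place and keep creating mass, and the total relative mass created is $O(\delta S_T^{1/6})$. Up to logarithms, $\delta\approx\eta_0$ and $S_T\approx T\eta_0$. The Gaussian profile therefore survives for $\eta_0$ up to about $T^{-1/7}$.

For mixed inputs, we compare each iterate with a nearby measure whose mass is exactly balanced among the discrete atoms.

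**Theorem 4.3.** *Suppose every input is regular or discrete, and both types occur. With schedule (6) and $p=(3d+5)/(6d+11)$, for all sufficiently large $T$,*

$$\mathcal E(\lambda^T)-\mathcal E^\star\le C\,T^{-\frac12-\frac1{12d+22}}\log^2T.$$

For completeness, we record what the linear decay schedule of [8, 20] gives without assumptions.

**Proposition 4.4.** *For arbitrary inputs, let $\eta_k=\beta(T+1-k)(T+1)^{-3/2}$. If $\beta=\sqrt{\log T}$, then $\Delta_T=O(\sqrt{\log T/T})$. If $\mathrm{KL}(\lambda^\star\|\lambda^0)<\infty$ and $\beta=1$, then $\Delta_T=O(T^{-1/2})$.*

All proofs are in the Appendix.

## 5 Conclusion

A change of step sizes takes FRBary polynomially below the rate $T^{-1/2}$ for point clouds, regular densities, and their combinations. For point clouds, the uniform initialization and bounded steps, the best exponent lies between $6/7$ and $1$. Determining it remains open, as does the dependence on dimension for mixed inputs.

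## A Technical Details

### A.1 Technical Lemmas

**Lemma A.1.** *Fix $t\le k$ and put $U_s=\eta_s+\dots+\eta_k$. For every $\lambda$,*

$$\mathcal E(\lambda^k)-\mathcal E(\lambda)\le\frac{\mathrm{KL}(\lambda\|\lambda^t)}{U_t}+\frac{R^4}2\Big(\eta_k+\sum_{s=t}^{k-1}\frac{\eta_s^2}{U_{s+1}}\Big).$$

*Proof.* Let $\bar E_s=U_s^{-1}\sum_{l=s}^k\eta_l\mathcal E(\lambda^l)$ and $N_s=\frac12R^4\sum_{l=s}^k\eta_l^2$. Summing (5) gives

$$\bar E_t\le\mathcal E(\lambda)+(\mathrm{KL}(\lambda\|\lambda^t)+N_t)/U_t.$$

Summing it from $s$ with comparator $\lambda^s$ gives $\bar E_s-\mathcal E(\lambda^s)\le N_s/U_s$. Therefore

$$\bar E_{s+1}-\bar E_s=\frac{\eta_s}{U_{s+1}}\big(\bar E_s-\mathcal E(\lambda^s)\big)\le N_s\Big(\frac1{U_{s+1}}-\frac1{U_s}\Big).$$

Sum over $t\le s<k$, use $\bar E_k=\mathcal E(\lambda^k)$, and collect the coefficient of each $\eta_l^2$. ∎

**Smoothing.** Let $\lambda_\varepsilon$ be the law of $(1-\varepsilon)X+\varepsilon X'$, where $X\sim\lambda^\star$ and $X'$ is independent and uniform on $\Omega$. Its density is at most $\varepsilon^{-d}/|\Omega|$. Using also the convexity of the cost,

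$$\mathrm{KL}(\lambda_\varepsilon\|\lambda^0)\le d\log(1/\varepsilon)+C,\qquad \mathcal E(\lambda_\varepsilon)\le\mathcal E^\star+2R^2\varepsilon.\tag{7}$$

**The exponential schedule.** Under (6), write $L=\log T$, $\alpha=L/T$ and $\delta=T^{-p}=L\eta_0$. Summing geometric series gives, for $s\le k$,

$$S_T\asymp T^{1-p}/L^2,\qquad \eta_s-\eta_k=(1-e^{-\alpha})(S_k-S_s)\le\alpha(S_k-S_s).\tag{8}$$

In Lemma A.1 we have $\eta_s/U_{s+1}\le C((k-s)^{-1}+\alpha)$. Hence, for $t<k\le T$,

$$\mathcal E(\lambda^k)-\mathcal E(\lambda)\le\frac{\mathrm{KL}(\lambda\|\lambda^t)}{S_k-S_t}+CL\eta_t.\tag{9}$$

Since $p<1/2$, we have $\eta_0S_T\to\infty$. Let $k_0$ be the first index with $S_{k_0}\ge1/\eta_0$. Taking $t=0$ and $\lambda=\lambda_{1/T}$ in (9) gives

$$\Delta_k\le C\delta\qquad(k_0\le k\le T).\tag{10}$$

**Lemma A.2.** *Let $\mu$ be regular and $\Lambda=20R^2\kappa(\mu)$. Let $(\phi,\psi)$ and $(\phi',\psi')$ be optimal for $\lambda$ and $\lambda'$. Set*

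$$G=\int(\phi-\phi')d\lambda\ge0,\qquad G'=\int(\phi'-\phi)d\lambda'\ge0.$$

*Then:*

1. $G'\le\Lambda\chi^2(\lambda'\|\lambda)$;
2. $\|\phi-\phi'\|_\infty\le CG^{1/(d+2)}$;
3. $G'\le C\|\lambda-\lambda'\|_1^{(d+2)/(d+1)}$.

*Proof.* Put $g=\phi'-\phi$ and $P=G+G'=\int g\,d(\lambda'-\lambda)$. Applying (2) to $|x|^2/2-\phi$ and $|x|^2/2-\phi'$ gives $\int(\psi'-\psi)^2d\mu\le2eR^2\kappa(\mu)P$. On the support of the optimal coupling $\pi$ of $\lambda$ and $\mu$,

$$-g(x)=\sigma'(x,y)+\psi'(y)-\psi(y),\qquad\text{and}\qquad\int(\sigma')^2d\pi\le4R^2G.\tag{11}$$

Thus $\int g^2d\lambda\le\Lambda P$. Cauchy–Schwarz gives $P^2\le\Lambda P\chi^2(\lambda'\|\lambda)$, proving part 1.

Next let $\lambda''=\big(1+(g-\int g\,d\lambda)/(2\Lambda)\big)\lambda$, which is a probability measure. Part 1 gives

$$-G+\frac{\operatorname{Var}_\lambda g}{2\Lambda}=\int g\,d\lambda''\le\tfrac12W_2^2(\lambda'',\mu)-\int\phi\,d\lambda''\le\frac{\operatorname{Var}_\lambda g}{4\Lambda}.$$

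So $\operatorname{Var}_\lambda g\le4\Lambda G$. Since $\psi'-\psi$ has mean zero, (11) yields $\int(\psi'-\psi)^2d\mu\le CG$. This function is $4R$-Lipschitz, and $\mu(B(y,r))\ge cr^d$ for $y\in Q$ and $r\le\operatorname{diam}Q$. Hence $\|\psi'-\psi\|_\infty^{d+2}\le CG$. Part 2 follows from $\|g\|_\infty\le\|\psi'-\psi\|_\infty$.

Finally, $P\le CP^{1/(d+2)}\|\lambda-\lambda'\|_1$, which gives part 3. ∎

**Moving half-spaces.** For $j\in J$, define

$$a_{j,k}(x)=\sum_{i\in D}w_i\sigma_i^k(x,x_{i,j_i})\in[0,4R^2].$$

Each summand is the maximum of zero and finitely many affine functions, with slopes $w_i(x_{i,l}-x_{i,j_i})$ for $l\ne j_i$. Thus $a_{j,k}$ is convex. For fixed $j$, there are finitely many unit vectors $v_e$, independent of $k$, and thresholds $b_{e,k}$ such that

$$a_{j,k}\asymp\sum_e\big(\langle v_e,\cdot\rangle-b_{e,k}\big)_+.\tag{12}$$

Under (6), we have $1\le e^{\eta_ka_{j,k}}\le2$ for large $T$. The following lemma is the key to Theorems 4.2 and 4.3.

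**Lemma A.3.** *Let $v$ be a unit vector, $\ell_s=(\langle v,\cdot\rangle-b_s)_+$, and let $q\ge0$ be integrable on $\mathbb R$. Suppose finite measures $\nu_t,\dots,\nu_k$ satisfy, for $t\le s<k$,*

$$(1+c\eta_s\ell_s)\nu_s\le\nu_{s+1}\le2\nu_s,\qquad \nu_s(\langle v,\cdot\rangle>b)\le q(b)\ \text{ for all }b\ge b_s.$$

*Then*

$$\Big(\sum_s\eta_s\int\ell_s\,d\nu_s\Big)^2\le\frac2c\Big(\int_{\mathbb R}q\Big)\sum_s\eta_sq(b_s).$$

*Proof.* Define

$$\Phi_s=\int_{\mathbb R}\min\{\nu_s(\langle v,\cdot\rangle>b),\,2q(b)\}\,db\in\Big[0,2\int q\Big].$$

The integrand is nondecreasing in $s$. For $b\ge b_s$, the minimum equals its first entry at both times $s$ and $s+1$. Therefore

$$\Phi_{s+1}-\Phi_s\ge\int\ell_s\,d(\nu_{s+1}-\nu_s)\ge c\eta_s\int\ell_s^2\,d\nu_s.$$

Sum over $s$ and apply Cauchy–Schwarz, using $\nu_s(\ell_s>0)\le q(b_s)$. ∎

### A.2 Proof of Theorem 4.1

The ratio $\rho^{k+1}/\rho^k$ is at most $e^{2R^2\eta_k}\le2$. Since $x\log x-x+1\ge(x-1)^2/4$ on $[0,2]$, we have $\chi^2(\lambda^{k+1}\|\lambda^k)\le4\mathrm{KL}(\lambda^{k+1}\|\lambda^k)$. Lemma A.2(1) gives

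$$\mathcal E(\lambda^{k+1})-\mathcal E^\star\le\int h_k\,d\lambda^{k+1}+\eta_k^{-1}\mathrm{KL}(\lambda^{k+1}\|\lambda^k).$$

Subtract (3) for $\lambda$ from (3) for $\lambda^{k+1}$ to obtain

$$\begin{aligned}\mathrm{KL}(\lambda\|\lambda^k)-\mathrm{KL}(\lambda\|\lambda^{k+1})&=\eta_k\int h_k\,d(\lambda^{k+1}-\lambda)+\mathrm{KL}(\lambda^{k+1}\|\lambda^k)\\&\ge\eta_k\big(\mathcal E(\lambda^{k+1})-\mathcal E(\lambda)\big).\end{aligned}$$

The choice $\lambda=\lambda^k$ proves monotonicity. The choice $\lambda=\lambda^\star$ gives $\sum_k\eta_k\Delta_{k+1}\le\mathrm{KL}(\lambda^\star\|\lambda^0)$, which is finite because $\lambda^\star$ has a bounded density. This proves the bound. For a constant step, $\Delta_k$ is nonincreasing and summable, hence $o(1/k)$. ∎

### A.3 Proof of Theorem 4.2

**The finite problem.** For a tuple $j$ and a plan $u$, put

$$z_j=\sum_iw_ix_{i,j_i},\qquad \operatorname{gap}(u)=\tfrac12\sum_ju_j\sum_iw_i|x_{i,j_i}-z_j|^2-\mathcal E^\star.$$

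For probability measures $\nu_j$, sending $\nu_j$ to $x_{i,j_i}$ shows that

$$\mathcal E\Big(\sum_ju_j\nu_j\Big)-\mathcal E^\star\le\operatorname{gap}(u)+\tfrac12\sum_ju_j\int|x-z_j|^2d\nu_j.\tag{13}$$

Thus $\operatorname{gap}\ge0$. Gluing the optimal couplings of $\lambda^\star$ produces a plan with zero gap. Call such plans optimal, and let $F$ be the union of their supports. By averaging, some optimal plan $\bar u$ has support $F$.

The points $z_j$, $j\in F$, are distinct. Indeed, suppose $z_j=z_{j'}$ and exchange a coordinate in which $j$ and $j'$ differ. The total cost of the two tuples measured from $z_j$ is unchanged, but their centroids move away from $z_j$. Their true cost thus decreases strictly, contradicting the optimality of $\bar u$.

Expanding the squares gives constants $c_{j,k}$ such that

$$h_k(x)=\tfrac12|x-z_j|^2+c_{j,k}-a_{j,k}(x),\qquad \sum_ju_jc_{j,k}=\operatorname{gap}(u)\ \text{ for every plan }u.\tag{14}$$

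The cells $\mathcal L_{j,k}=\{a_{j,k}=0\}$ partition $\Omega$ up to null sets, and $u_j^k=\lambda^k(\mathcal L_{j,k})$ is a plan. Consequently,

$$\Delta_k=\operatorname{gap}(u^k)+\tfrac12\sum_j\int_{\mathcal L_{j,k}}|x-z_j|^2d\lambda^k.\tag{15}$$

Fix $r_0\in(0,1]$ so that the closed balls of radius $r_0$ around the distinct points of $\{z_j:j\in J\}$ are disjoint and lie in $\Omega$.

**Lemma A.4.** *For each $k$ there is an optimal plan $u$ such that, for all $j\in F$ and $0<r\le r_0$,*

$$\lambda^k\big(B(z_j,r)\setminus\mathcal L_{j,k}\big)+\big|\lambda^k(B(z_j,r))-u_j\big|\le C\Delta_k/r^2.$$

*Proof.* Write $u^k$ as a convex combination of the finitely many vertices of the polytope of plans. By (15), the nonoptimal vertices have total weight at most $C\Delta_k$. Replacing them by an optimal vertex gives an optimal $u$ with $\|u-u^k\|_1\le C\Delta_k$.

By (15) and Markov's inequality, the complement of $\bigcup_{j\in F}(\mathcal L_{j,k}\cap B(z_j,r))$ then has mass at most $C\Delta_k/r^2$. Up to null sets, this complement contains the symmetric difference of $\mathcal L_{j,k}$ and $B(z_j,r)$ for each $j\in F$. ∎

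**Gaussian profiles.** Let $B=B(0,r_0)$, and define

$$G(S)=\int_Be^{-S|y|^2/2}dy,\qquad \gamma_S=\frac{e^{-S|y|^2/2}\mathbf 1_B\,dy}{G(S)},\qquad \theta(S)=\tfrac12\int|y|^2d\gamma_S.$$

The function $\theta=-(\log G)'$ is decreasing, and $\theta(S)\asymp1/(1+S)$. Since $S^{d/2}G(S)$ is increasing,

$$\gamma_S\le2^de^{-(S-S')|y|^2/2}\gamma_{S'}\qquad(S/4\le S'\le S).\tag{16}$$

The spherical means of a convex function $f$ are nondecreasing in the radius. Chebyshev's correlation inequality therefore gives

$$\operatorname{Cov}_{\gamma_S}(f,|y|^2)\ge0,\quad\text{so that }\int f\,d\gamma_S\text{ is nonincreasing in }S.\tag{17}$$

Set

$$A_{j,k}(y)=\sum_{s<k}\eta_sa_{j,s}(z_j+y),\qquad Y_k=\frac{|\Omega|Z_k}{G(S_k)},\qquad m_{j,k}=\frac{e^{-\sum_{s<k}\eta_sc_{j,s}}}{Y_k}.$$

By (14), the restriction of $\lambda^k$ to $z_j+B$, in the coordinate $y=x-z_j$, equals

$$m_{j,k}\,e^{A_{j,k}}\gamma_{S_k}.\tag{18}$$

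Let $X_{j,k}=\int e^{A_{j,k}}d\gamma_{S_k}\ge1$ and $X_k=\max_{j\in F}X_{j,k}$. Note that $m_{j,k}\le m_{j,k}X_{j,k}\le1$.

**Lemma A.5.** *For arbitrary step sizes:*

1. *$\Delta_k\ge\theta(S_k)$ and $Y_{k+1}\le e^{R^4\eta_k^2/2}Y_k$.*
2. *$m_{j,k}\ge Y_k^{-C}$ for $j\in F$. In particular, $X_k\le Y_k^C$.*
3. *If $\Delta_k\le c$, then $Y_k\le CX_k$.*

*Proof.* By (15), $\Delta_k$ is at least the $\lambda^k$-mean of $\frac12\min_j|x-z_j|^2$. Conditioned on any one of the balls, this mean is at least $\theta(S_k)$, by (17) and (18). Outside the balls, the function is at least $r_0^2/2\ge\theta(S_k)$. This proves the lower bound. It follows that $\eta_k\Delta_k\ge\log(G(S_k)/G(S_{k+1}))$, and (4) completes part 1.

By (14), every optimal plan $u$ satisfies

$$\sum_ju_j\log m_{j,k}=-\log Y_k.\tag{19}$$

All terms are nonpositive, so taking $u=\bar u$ proves part 2.

For part 3, the plan in Lemma A.4 is a convex combination of optimal vertices. One of them, $u'$, has weight bounded below by a constant. If $\Delta_k$ is small, then $m_{j,k}X_{j,k}=\lambda^k(z_j+B)\ge c$ on the support of $u'$. Apply (19) to $u'$. ∎

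Part 1 and (8) prove both lower bounds in Theorem 4.2.

**The mass created by the cell boundaries.** From now on use (6) with $p=1/7$, and take $T$ large. When $S_k\ge4/\eta_0$, let $l(k)$ be the largest index $l$ with $S_l\le S_k/2$. Then $S_{l(k)}\ge S_k/4$ and $l(k)\ge k_0$. For $\tau\in\{1,2,4,\dots\}$ define

$$I_\tau=\{s\in[l(k),k):\tau\le1+S_k-S_s<2\tau\},\qquad \omega_k(\tau)=\min\{\tau^{1/4},(S_k/\tau)^{1/2}\}.$$

The two expressions in the minimum agree at $\tau=S_k^{2/3}$, so

$$\sum_\tau\omega_k(\tau)\le CS_k^{1/6}.\tag{20}$$

**Lemma A.6.** *Fix $m_0>0$. Let $j\in F$ and $S_k\ge4/\eta_0$, and suppose $m_{j,s}\ge m_0$ for $l(k)\le s<k$. For every bounded measurable $f\ge0$ on $B$,*

$$\int f\,(e^{A_{j,k}}-e^{A_{j,l(k)}})\,d\gamma_{S_k}\le C\sum_{\tau:I_\tau\ne\emptyset}\omega_k(\tau)\,\max_{s\in I_\tau}\Delta_s\;\sup_{y\in B}f(y)e^{-\tau|y|^2/4}.$$

*The constant and the required size of $T$ may depend on $m_0$, but not on $f$.*

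*Proof.* Drop the index $j$, put $S=S_k$, and write (12) in the coordinate $y$. By Lemma A.4 and (18), for $l(k)\le s<k$,

$$\int_{\langle v_e,y\rangle>b_{e,s}}e^{A_s}d\gamma_{S_s}\le C\Delta_s.\tag{21}$$

The right side is less than $1/2$ by (10). Since $A_s\ge0$, this forces $b_{e,s}\ge0$.

We first show that a face is rarely close to the origin:

$$N(r):=\sum_{l(k)\le s<k}\eta_s\mathbf 1\{b_{e,s}\le r\}\le CSr\qquad(r\ge S^{-1/2}).\tag{22}$$

This is trivial if $r>r_0/4$. Otherwise, the ball of radius $S^{-1/2}$ around $3rv_e$ lies in $B$. It has $\gamma_S$-mass at least $ce^{-8Sr^2}$, and $A_k\ge crN(r)$ on it by (12). By (17), $X_{j,k}\le2X_{j,k-1}\le2/m_0$. Hence $rN(r)\le C(1+Sr^2)$, which proves (22).

Fix a nonempty window $I_\tau$. Then $\tau\le S$ and $\sum_{s\in I_\tau}\eta_s\le2\tau$. Grouping the thresholds into intervals of length $\tau^{-1/2}$ and using (22) gives

$$\sum_{s\in I_\tau}\eta_se^{-\tau b_{e,s}^2/4}\le C\min\{\tau,S\tau^{-1/2}\}.$$

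Define $\nu_s=fe^{A_s}\gamma_S$, with the Gaussian held fixed, and

$$H=\max_{s\in I_\tau}\Delta_s\;\sup_Bf(y)e^{-\tau|y|^2/4}.$$

For $s\in I_\tau$, (16) gives $\gamma_S\le Ce^{-\tau|y|^2/2}\gamma_{S_s}$. Combining this with (21),

$$\nu_s(\langle v_e,y\rangle>b)\le CHe^{-\tau b^2/4}\qquad(b\ge b_{e,s}).$$

Since $\nu_{s+1}=e^{\eta_sa_s}\nu_s$, Lemma A.3 applies to each $v_e$ with $q(b)=CHe^{-\tau b^2/4}$. Using (12), we conclude that

$$\sum_{s\in I_\tau}\big(\nu_{s+1}(B)-\nu_s(B)\big)\le2\sum_{s\in I_\tau}\eta_s\int a_s\,d\nu_s\le CH\tau^{-1/4}\min\{\tau,S\tau^{-1/2}\}^{1/2}.$$

The last expression is $CH\omega_k(\tau)$. Sum over the windows. ∎

**Step 1: the profiles persist.** Call $k\ge k_0$ *early* if $S_k\le8/\eta_0$. For early $k$ we have $\sum_{s<k}\eta_s^2\le8$, so Lemma A.5(1,2) gives $X_k\le X_*$ for a constant $X_*$.

We claim that $X_k\le X_*+1$ for all $k_0\le k\le T$. Suppose this holds at the indices in $[k_0,k)$. By (10) and Lemma A.5(2,3), at those indices $m_{j,s}\ge m_0$ for all $j\in F$, with a constant $m_0>0$. Lemma A.6 with $f=1$, together with (10), (17) and (20), gives

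$$X_t\le X_{l(t)}+C\delta S_t^{1/6}\qquad(t\le k,\ S_t\ge4/\eta_0).$$

Iterate $t\mapsto l(t)$ from $k$ until the index is early. Each iteration at least halves $S_t$, so

$$X_k\le X_*+C\delta S_T^{1/6}\le X_*+CL^{-1/3}.$$

This proves the claim for large $T$. In particular,

$$m_0\le m_{j,k}\le1\qquad(j\in F,\ k_0\le k\le T).\tag{23}$$

**Step 2: local second moments.** Put $\varepsilon_k=L\eta_k+1/S_T$. By (8), $\eta_k\ge\eta_0/2$ whenever $S_k\le S_T/2$. Hence

$$1/S_k\le2\varepsilon_k,\qquad \varepsilon_s\le\varepsilon_k+L\alpha(S_k-S_s)\qquad(k_0\le s\le k).\tag{24}$$

We prove $\Delta_k\le K\varepsilon_k$ by induction on $k\ge k_0$. For early $k$ this follows from (10) if $K$ is large enough. We choose $K$ and a radius $r\in(0,r_0]$ below. The constants $C$ will not depend on either, although the required size of $T$ may.

Suppose $k$ is not early and the bound holds on $[k_0,k)$. Let $t$ be the largest index with $S_k-S_t\ge r^{-3}$. For large $T$ we have $S_t\ge4/\eta_0$. We also have $\varepsilon_t\le2\varepsilon_k$, because $L\alpha=o(1/S_T)$.

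Apply Lemma A.6 at time $t$ with $f(y)=|y|^2\mathbf 1\{|y|\le r\}$. The supremum in that lemma is at most $C\min\{r^2,1/\tau\}$. By (24), $\max_{I_\tau}\Delta_s\le K(\varepsilon_t+2L\alpha\tau)$. Also, (16) gives

$$\int fe^{A_{j,l(t)}}d\gamma_{S_t}\le2^dX_{j,l(t)}\sup_y|y|^2e^{-S_t|y|^2/4}\le C\varepsilon_t.$$

Now use (18), (20), and the estimates

$$\sum_\tau\tau^{1/4}\min\{r^2,1/\tau\}\le Cr^{3/2},\qquad L\alpha S_T^{1/6}\le CL^{-1/3}/S_T.$$

They yield, for $j\in F$,

$$\int_{B(z_j,r)}|x-z_j|^2d\lambda^t\le C\big(1+Kr^{3/2}+KL^{-1/3}\big)\varepsilon_t.\tag{25}$$

**Step 3: closing the induction.** Let $p_j=\lambda^t(B(z_j,r))$. By (18) and (23), $p_j\ge m_0/2$ for $j\in F$ and large $T$. Take the optimal plan $u$ from Lemma A.4 at time $t$, and set

$$\lambda'=\sum_{j\in F}u_j\,\lambda^t(\,\cdot\mid B(z_j,r)).$$

Then

$$\mathrm{KL}(\lambda'\|\lambda^t)=\sum_{j\in F}u_j\log(u_j/p_j)\le C\sum_{j\in F}|u_j-p_j|\le CK\varepsilon_t/r^2.$$

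Equations (13) and (25) bound $\mathcal E(\lambda')-\mathcal E^\star$. Apply (9), using $S_k-S_t\ge r^{-3}$ and $\varepsilon_t\le2\varepsilon_k$:

$$\Delta_k\le C_*\big(1+Kr+KL^{-1/3}\big)\varepsilon_k,$$

where $C_*$ does not depend on $K$ or $r$. Choose $r\le1/(4C_*)$. Choose $K\ge2C_*$ large enough for the early indices. Finally take $T$ large enough that also $C_*L^{-1/3}\le1/4$. This closes the induction, and

$$\Delta_T\le K\big(T^{-8/7}+1/S_T\big)\le CT^{-6/7}\log^2T.\qquad∎$$

### A.4 Proof of Theorem 4.3

Throughout, $T$ is large and iteration indices lie in $[k_0,T]$, so (10) applies. Set

$$\tau=\delta^{2/(3d+5)},\qquad\zeta=\delta/\tau,\qquad\varepsilon=T^{p-1}=T^{-\frac12-\frac1{12d+22}}.$$

Direct calculation gives

$$\delta^{1/(d+2)}\le\tau,\qquad \zeta^{(d+2)/(d+1)}=\delta\sqrt\tau=\varepsilon,\qquad \zeta T^{-1/3}\le T^{-2/3}\le\varepsilon.\tag{26}$$

**Step 1: localization.** The $2R$-Lipschitz mean-zero functions $\psi_i$ form compact convex sets. The expression $\sum_iw_i\int\phi_i\,d\lambda$ is continuous, concave in $(\psi_i)$ and linear in $\lambda$. The minimax theorem therefore gives pairs with

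$$h^\star:=\sum_iw_i\phi_i^\star-\mathcal E^\star\ge0.$$

By (1), if $\pi_i$ optimally couples $\lambda$ and $\mu_i$, then

$$\mathcal E(\lambda)-\mathcal E^\star=\int h^\star d\lambda+\sum_iw_i\int\sigma_i^\star d\pi_i.\tag{27}$$

All terms are nonnegative. They vanish at $\lambda^\star$, so these pairs are optimal for $\lambda^\star$.

For $x\in\Omega$, $y_i\in\operatorname{supp}\mu_i$ and $z=\sum_iw_iy_i$, expanding squares gives

$$0\le h^\star(z)\le h^\star(x)+\sum_iw_i\sigma_i^\star(x,y_i)-\tfrac12|x-z|^2.$$

Changing one discrete atom moves $z$ by a distance bounded below. Choosing the other $y_i$ with zero slack, we obtain $c_0>0$ with this property: if $h^\star(x)\le c_0$ and $i\in D$, then exactly one atom of $\mu_i$ has $\sigma_i^\star(x,\cdot)\le c_0$.

Let $O_j$ be the relatively open set of $x\in\Omega$ at which $x_{i,j_i}$ is the only zero of $\sigma_i^\star(x,\cdot)$ for every $i\in D$. The sets $K_j=O_j\cap\{h^\star\le\tau\}$ partition $\{h^\star\le\tau\}$. Write $p_j^k=\lambda^k(K_j)$.

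By (27), the optimal coupling of $\lambda^k$ and $\mu_i$, $i\in D$, sends at most $C\delta$ mass from $K_j$ to atoms other than $x_{i,j_i}$. Together with Markov's inequality, this gives

$$\lambda^k(K_j\cap\{a_{j,k}>0\})\le C\delta,\qquad 1-\sum_jp_j^k\le C\zeta,\qquad\|Mp^k-\boldsymbol\mu\|_1\le C\zeta.\tag{28}$$

Likewise, $u_j^\star=\lambda^\star(O_j)$ is a plan. Denote its support by $J_\star$. By (10), compactness and uniqueness, $\lambda^k\to\lambda^\star$ weakly as $T\to\infty$, uniformly over $k\in[k_0,T]$. Since $O_j$ is open and $\zeta\to0$, we get $p_j^k\ge c$ for $j\in J_\star$.

For regular inputs, (27) and Lemma A.2(2) give $\|\phi_i^k-\phi_i^\star\|_\infty\le C\tau$. Thus there are constants $c_{j,k}$ such that

$$|h_k+a_{j,k}-c_{j,k}|\le C\tau\quad\text{on }K_j.\tag{29}$$

Finally, suppose $s\ge t$ and $S_s-S_t\le2/\tau$. Then (5) gives $\mathrm{KL}(\lambda^t\|\lambda^s)\le C\zeta$. Since KL divergence dominates the squared Hellinger distance, there is a constant $C_0\ge1$ with

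$$\Big(\sqrt{p_j^s}-\sqrt{p_j^t}\Big)^2\le C_0\zeta.\tag{30}$$

**Step 2: a balanced auxiliary sequence.** Let $\mathcal A$ be the set of $\nu\in\mathcal P(\Omega)$ for which $(\nu(K_j))_j$ is a plan. Let $N(\nu)$ count the zero entries of that plan. For a constant $\Gamma>1$, define

$$V_k=\min_{\nu\in\mathcal A}\big\{\mathrm{KL}(\nu\|\lambda^k)-\zeta\Gamma^{N(\nu)}\big\},$$

and let $\tilde\lambda^k$ be a minimizer. The second term removes tuples whose mass is too small to be stable. We claim that, for a suitable $\Gamma$,

$$|V_k|+\mathrm{KL}(\tilde\lambda^k\|\lambda^k)+\|\tilde\lambda^k-\lambda^k\|_1\le C\zeta,\tag{31}$$

$$\tilde\lambda^k\le2\lambda^k,\qquad \tilde\lambda^k(K_j)>0\ \Longrightarrow\ p_j^k\ge16C_0\zeta.\tag{32}$$

Abbreviate $p_j=p_j^k$. For a given plan $u$, the best measure is $\sum_ju_j\lambda^k(\cdot\mid K_j)$. Its divergence is $H(u)+1-\sum_jp_j$, where

$$H(u)=\sum_j\big[u_j\log(u_j/p_j)-u_j+p_j\big]$$

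has nonnegative summands. So we minimize a lower semicontinuous function on the compact set of plans, and a minimizer exists.

We use Hoffman's error bound [12] in the following form. If a box $\mathcal B\subset[0,1]^J$ contains a plan, then it contains a plan $u'$ with

$$\|u'-p^k\|_1\le C\big(\|Mp^k-\boldsymbol\mu\|_1+\operatorname{dist}_1(p^k,\mathcal B)\big),\tag{33}$$

where $C$ depends only on $M$.

Given $J'\supset J_\star$, take the box with sides $[0,1]$ on $J_\star$, $[0,p_j]$ on $J'\setminus J_\star$, and $\{0\}$ elsewhere. It contains $u^\star$. On this box, the $j$th summand of $H$ is at most $C|u_j-p_j|$. Hence some plan $u'$ supported in $J'$ satisfies

$$H(u')\le C_1\Big(\zeta+\sum_{j\notin J'}p_j\Big),\tag{34}$$

with $C_1$ independent of $\Gamma$.

Let $u$ be the minimizing plan, with support $J_u$ and $N$ zero entries. Comparison with (34) for $J'=J$ gives

$$\sum_{j\notin J_u}p_j\le H(u)\le(C_1+1)\zeta\Gamma^N.$$

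This bounds the first two terms of (31), and shows that $J_u\supset J_\star$ for large $T$. For $j\in J_u\setminus J_\star$, compare with (34) for $J'=J_u\setminus\{j\}$. The competitor has at least $N+1$ zeros, so

$$C_1p_j\ge\zeta\Gamma^N\big(\Gamma-(C_1+1)^2\big).$$

Fix $\Gamma$ so large that this implies $p_j\ge\max\{16C_0\zeta,3H(u)\}$. The same bound holds on $J_\star$ for large $T$. If $u_j>2p_j$, the $j$th summand of $H$ would exceed $(2\log2-1)p_j>p_j/3$, which is impossible. This proves (32).

Lastly, apply (33) to the box whose $j$th side joins $p_j$ to $u_j$ for $j\in J_u$, and is $\{0\}$ otherwise. It contains a plan $u'$ with $\|u'-p^k\|_1\le C\zeta$. If $u'\ne u$, then $H(u')<H(u)$ and $u'$ has at least $N$ zeros, contradicting minimality. Thus $u'=u$, which completes (31).

**Step 3: the discrete linearization errors.** We show that, for $t<k$,

$$\sum_{s=t}^{k-1}\eta_s\sum_j\int_{K_j}a_{j,s}\,d\tilde\lambda^{s+1}\le C\delta\tau^{-1/2}\big(1+\tau(S_k-S_t)\big).\tag{35}$$

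By splitting the interval, we may assume $S_k-S_t\le2/\tau$. Fix $j$ such that one of the measures $\tilde\lambda^{s+1}$ in the sum charges $K_j$. By (30) and (32), $p_j^s\asymp p_j^t\ge\zeta$ for all $t\le s\le k$. Define

$$\nu_s=\exp\Big(\sum_{l=t}^{s-1}\eta_la_{j,l}\Big)\lambda^t|_{K_j}.$$

By (29), $\nu_s/\nu_s(K_j)\asymp\lambda^s(\cdot\mid K_j)$. Then (28) gives $\nu_s(a_{j,s}>0)\le C\tau\nu_s(K_j)$, and therefore

$$\nu_s(K_j)\le\nu_{s+1}(K_j)\le(1+C\eta_s\tau)\nu_s(K_j).$$

It follows that $\nu_s(K_j)\asymp p_j^t$. Hence $\nu_s\asymp\lambda^s|_{K_j}$ and $\nu_s(a_{j,s}>0)\le C\delta$.

Since $a_{j,s}$ vanishes somewhere in $K_j$, all thresholds in (12) are at least $-R$. Lemma A.3 with $q=C\delta\mathbf 1_{[-R,R]}$ gives $\sum_s\eta_s\int a_{j,s}d\nu_s\le C\delta\tau^{-1/2}$. Since $\tilde\lambda^{s+1}\le2\lambda^{s+1}\le4\lambda^s$, this proves (35).

**Step 4: an improved descent estimate.** Let $\nu=\tilde\lambda^{s+1}$. It is optimal for $V_{s+1}$ and admissible for $V_s$. Thus (3) gives

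$$\eta_s\int h_s\,d\nu+\log(Z_{s+1}/Z_s)\le V_{s+1}-V_s.$$

For $i\in D$, sending each $K_j$ to $x_{i,j_i}$ couples $\nu$ with $\mu_i$, and we apply (1). For regular inputs we apply Lemma A.2(3), with $\|\nu-\lambda^s\|_1\le C(\zeta+\eta_0)\le C\zeta$. By (26), these give

$$\mathcal E(\nu)-\mathcal E^\star\le\int h_s\,d\nu+\sum_j\int_{K_j}a_{j,s}\,d\nu+C\varepsilon.$$

Insert both inequalities into (3) for a comparator $\lambda$, and sum. By (26), (31) and (35),

$$\sum_{s=t}^{k-1}\eta_s\big(\mathcal E(\tilde\lambda^{s+1})-\mathcal E(\lambda)\big)\le\mathrm{KL}(\lambda\|\lambda^t)+C\zeta+C\varepsilon(S_k-S_t).\tag{36}$$

**Step 5: the last iterate.** Let $m_*$ be the largest integer with $2^{-m_*}S_T\ge T^{1/3}$, so $1\le m_*\le CL$. For $1\le m\le m_*$ set

$$I_m=\{k:2^{-m-1}S_T<S_T-S_k\le2^{-m}S_T\}.$$

These windows lie after $k_0$, and $\sum_{k\in I_m}\eta_{k-1}\asymp2^{-m}S_T$. Let $t_m$ minimize $\mathcal E(\tilde\lambda^k)$ over $I_m$, and put $e_m=\mathcal E(\tilde\lambda^{t_m})-\mathcal E^\star$.

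Since $\lambda^\star$ has a bounded density and $\sum_{s<k_0}\eta_s^2\le2$, (5) gives $\mathrm{KL}(\lambda^\star\|\lambda^{k_0})\le C$. Applying (36) from $k_0$ to $\max I_1$ with $\lambda=\lambda^\star$ yields

$$e_1\le C/S_T+C\varepsilon\le CL^2\varepsilon.$$

Next apply (36) from $t_m$ to $\max I_{m+1}$ with $\lambda=\tilde\lambda^{t_m}$. The terms with $s+1\in I_m$ are nonnegative. By (26) and (31),

$$e_{m+1}\le e_m+C\zeta T^{-1/3}+C\varepsilon\le e_m+C\varepsilon.$$

Thus $e_{m_*}\le CL^2\varepsilon$. For $t=t_{m_*}$ we have $S_T-S_t\asymp T^{1/3}$, and (8) gives $L\eta_t\le CL^2T^{-2/3}$. Finally, (9) with comparator $\tilde\lambda^t$ gives

$$\Delta_T\le e_{m_*}+C\zeta T^{-1/3}+CL^2T^{-2/3}\le CL^2\varepsilon.\qquad∎$$

### A.5 Proof of Proposition 4.4

Apply Lemma A.1 with $t=0$ and $k=T$. Here $U_0\ge\frac12\beta\sqrt{T+1}$ and $\eta_s^2/U_{s+1}\le4\beta(T+1)^{-3/2}$. Therefore

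$$\mathcal E(\lambda^T)-\mathcal E(\lambda)\le\frac2{\sqrt{T+1}}\Big(\frac{\mathrm{KL}(\lambda\|\lambda^0)}\beta+R^4\beta\Big).$$

Take $\lambda=\lambda_{1/T}$ from (7) for the first assertion, and $\lambda=\lambda^\star$ for the second. ∎
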